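# How far the ordering of accuracy can improve the wisdom of crowds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tian, Wang and Bullo showed that an influence system optimizes the wisdom of a crowd when social power is proportional to accuracy. This paper asks how close one can come to that optimum when only the ordering of the accuracies is known. There are $n$ independent unbiased estimates with arbitrary distributions. Their variances have unknown scale and differ by at most a known factor $\kappa$. Inefficiency is the worst-case ratio of the mean square error to the optimal collective variance. Given a complete ranking, we find the best fixed allocation of social power exactly; its inefficiency tends to $(\kappa-1)^2/(\kappa\ln^2\kappa)$ as $n\to\infty$. Over all influence processes, including nonlinear and adaptive ones, the least inefficiency is of order $\min\{n,\sqrt\kappa\}$. If the individuals are only sorted into tiers and $n\ge\kappa$, we determine the least inefficiency within absolute constants for all tier sizes. With the best sizes, both $2r+1$ and $2r+2$ tiers give order $\kappa^{(r+1)/(2r+1)}$. Thus, in this worst-case sense, two tiers gain only a constant factor over plain averaging, three tiers reduce the order from $\kappa$ to $\kappa^{2/3}$, and a fourth again gains at most a constant factor.

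## 1. Introduction

**Problem description and motivation.** Social influence can make a crowd wiser by shifting weight towards its accurate members. Tian, Wang and Bullo [21] made this precise for finite groups with independent unbiased estimates. Their conditions for improving and optimizing the wisdom, gap-consistency and maximal consistency, involve the numerical ratios of the variances.

The empirical regularity behind their theory is only ordinal. The Parenté and Anderson-Parenté (PAP) hypothesis says that people who resist influence are more accurate than people who yield to it, but not by how much. The ordinal criterion for improvement in [21] requires a hierarchy of variances, which exists only if two variances differ by a factor larger than $2n-1$ (Remark 2). That paper also suggests that a Delphi moderator could adapt the network to observed susceptibilities, and it leaves dynamic adjustment of social power for future study.

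We ask how much any such mechanism can achieve. Our lower bounds apply to every way of turning the estimates and the ordinal information into a collective estimate, and explicit constructions match them.

**Literature review.** Preservation of wisdom in large networks is studied in [12, 5]. Dalkey [9] divided Delphi panels into holdouts and swingers, and later evidence relating resistance to accuracy appears in [16, 3]. Averaging only the top-ranked individuals is the select-crowd strategy [17]. Work following [21] treats signed networks and correlated opinions [20], strategic self-confidence [7], and optimization of susceptibilities for biased individuals [22]. These analyses use numerical information on accuracy.

The closest mathematical results come from statistics. By the Kantorovich inequality, plain averaging has inefficiency at most $(\kappa+1)^2/(4\kappa)$; see Tukey [23]. Owen and Zhou [19] use the same criterion and obtain the bound $9/8$ for fixed weights when the variances follow a power law with unknown exponent in $[0,1]$. They propose finding minimax weights for convex sets of variance patterns. Theorem 3.2(i) does this for monotone patterns of bounded ratio. Bryan, Zhou and Li [4] characterize the fixed weights that are never worse than ordinary least squares, by a condition on variance ratios. Nonlinear estimators under unknown variances are studied in [10, 8, 14], for Gaussian or symmetric errors and without a known ordering. We know of no earlier minimax result for arbitrary estimators under ordinal information and second moments alone.

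Several of our tools are classical. Hiding a bias behind rare outliers goes back to Bahadur and Savage [2]; see also [6]. Max–min rules are generalized medians [18], and applying them to averages resembles the median-of-means method. Our maximal inequality follows the Hájek–Rényi pattern [13], combined with a continuous form of the cycle lemma [11]. The parity argument is a winding-number argument of the kind used for cyclic graphs in [1].

**Contributions.** Throughout, the estimates are independent and unbiased, their distributions are arbitrary, and the bound $\kappa$ on the variance ratio is known while the scale is not.

First, we solve the problem for fixed social power allocations, which is the class considered in [21]. For a complete ranking we obtain the unique best allocation for every $n$ and $\kappa$. For $k$ tiers of the best sizes we obtain the exact limit as $n\to\infty$.

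Second, we treat arbitrary influence processes. For $n\ge\kappa$ and every tier structure, an explicit index of the tier sizes gives the least inefficiency within a factor of $90$. Minimizing this index produces a staircase of exponents. The table summarizes both results for the best tier sizes.

| Information | Fixed allocations ($n\to\infty$, then $\kappa\to\infty$) | All processes ($n\ge\kappa$, up to absolute constants) |
|---|---|---|
| 1 or 2 tiers | $\kappa/4$, $\ \kappa/16$ | $\kappa$ |
| 3 or 4 tiers | $\kappa/36$, $\ \kappa/64$ | $\kappa^{2/3}$ |
| $k\in\{2r+1,2r+2\}$ tiers | $\kappa/(4k^2)$ | $\kappa^{(r+1)/(2r+1)}$ |
| complete ranking | $\kappa/\ln^2\kappa$ | $\sqrt\kappa$ |

Finally, we show that improvement carries a matching risk of undermining. Given a complete ranking and $1\le\eta\le n/11$, a process that never undermines the wisdom by more than a factor $\eta$ has inefficiency at least $\kappa/(240\eta)$. This trade-off is attained, up to constants, for $\eta\le\sqrt\kappa$.

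**Paper organization.** Section 2 sets up the model. Sections 3 and 4 treat fixed allocations and arbitrary processes. Section 5 draws consequences for PAP populations, and Section 6 concludes. The lemmas are proved in the appendices.

**Notation.** $\Delta_n$ is the probability simplex in $\mathbb R^n$, $\mathbf 1_n$ is the all-ones vector, and $[\gamma]$ is the diagonal matrix with diagonal $\gamma$. For a random variable $X$, we write $\|X\|=(\mathbb E[X^2])^{1/2}$.

## 2. Mathematical formulation of the wisdom of crowds under ordinal information

### 2.1. The wisdom of crowds with known variances

A group of $n\ge2$ individuals estimates an unknown $\mu\in\mathbb R$. We write $y\sim(\mu,\sigma^2)$ if the initial estimates $y_1,\dots,y_n$ are independent, with $\mathbb E[y_i]=\mu$ and $\operatorname{Var}[y_i]=\sigma_i^2\in(0,\infty)$. As in [21], nothing else is assumed about their distributions.

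A social power allocation $x\in\Delta_n$ produces the collective estimate $x^\top y$, with variance $\mathcal E_{\sigma^2}(x)=\sum_i x_i^2\sigma_i^2$. The two benchmarks are
$$
\mathcal E^0_{\sigma^2}=\mathcal E_{\sigma^2}(\mathbf 1_n/n),\qquad
\mathcal E^*_{\sigma^2}=\min_{x\in\Delta_n}\mathcal E_{\sigma^2}(x)=\Big(\sum_i\sigma_i^{-2}\Big)^{-1}.
$$
The minimum is attained only at $x_i\propto\sigma_i^{-2}$.

### 2.2. Tiers and influence processes

Fix $\kappa>1$.

**Definition 2.1 (Tier structures).** A *$k$-tier structure* $\mathbf m$ is a list of integers $0=m_0\le m_1\le\dots\le m_k=n$. Its tiers are $T_j=\{m_{j-1}+1,\dots,m_j\}$, and they may be empty. A variance profile $\sigma^2$ is *admissible* if

(i) $\max_i\sigma_i^2\le\kappa\min_i\sigma_i^2$;

(ii) $\sigma_i^2\le\sigma_{i'}^2$ whenever $i$ lies in an earlier tier than $i'$.

The *complete ranking* is the structure with $k=n$ and $m_j=j$.

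**Definition 2.2 (Inefficiency and undermining factor).** An *influence process* is a measurable rule $F$ that assigns a collective estimate $F(y)\in\mathbb R$ to the initial estimates. It may depend on $\kappa$, on $\mathbf m$, and on randomness independent of $y$. Its *inefficiency* and *undermining factor* are
$$
R(F)=\sup\frac{\|F(y)-\mu\|^2}{\mathcal E^*_{\sigma^2}},\qquad
U(F)=\sup\frac{\|F(y)-\mu\|^2}{\mathcal E^0_{\sigma^2}}.
$$
Both suprema run over all $\mu$, all admissible $\sigma^2$ and all $y\sim(\mu,\sigma^2)$. We write $R(x)$ when $F(y)=x^\top y$, and set
$$
R^{\rm lin}(\mathbf m)=\inf_{x\in\Delta_n}R(x),\qquad R^*(\mathbf m)=\inf_F R(F).
$$

For $n$ independent $N(\mu,v)$ observations, every estimator has worst-case mean square error at least $v/n$ over $\mu\in\mathbb R$ [15, Chapter 5]. Hence $1\le U(F)\le R(F)$.

**Remark 1.** Requiring strict inequalities in Definition 2.1(ii) changes neither $R$ nor $U$. To see this, take a strictly ordered admissible $\tilde\sigma^2$. Independently replace each $y_i$, with probability $\varepsilon$, by a $N(\mu,\tilde\sigma_i^2)$ variable. The new profile $(1-\varepsilon)\sigma^2+\varepsilon\tilde\sigma^2$ is admissible and strictly ordered. The new mean square error is at least $(1-\varepsilon)^n$ times the old one. Now let $\varepsilon\to0$.

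The following quantities are used throughout:
$$
h_m=\kappa m+(n-m),\qquad H_j=h_{m_j}.
$$
In particular, $H_0=n$ and $H_k=\kappa n$. Call a set $S$ of individuals *leading* if $\{1,\dots,m_{j-1}\}\subseteq S\subseteq\{1,\dots,m_j\}$ for some $j$. For a leading $S$ and $v>0$, the *two-level profile* with variance $v/\kappa$ on $S$ and $v$ elsewhere is admissible, and it has
$$
\mathcal E^*_{\sigma^2}=v/h_{|S|}. \tag{2.1}
$$
The *geometric tiers* are given by $m_j=\lceil n(\kappa^{j/k}-1)/(\kappa-1)\rceil$. They satisfy
$$
n\kappa^{j/k}\le H_j\le n\kappa^{j/k}+\kappa-1. \tag{2.2}
$$

## 3. The role of ordering in fixed social power allocations

For $x\in\Delta_n$, let $V_x(S)=\sum_{i\in S}x_i^2+\kappa\sum_{i\notin S}x_i^2$.

**Lemma 3.1 (Two-level profiles are the worst case).** *For every tier structure and every $x\in\Delta_n$,*
$$
R(x)=\max_{S\text{ leading}}V_x(S)\,h_{|S|}/\kappa .
$$

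The proof is in Appendix A. Define
$$
K_k=\frac{(\kappa-1)^2}{\kappa\,\big(2k\tanh\frac{\ln\kappa}{2k}\big)^2},\qquad
K_\infty=\frac{(\kappa-1)^2}{\kappa\ln^2\kappa}.
$$

**Theorem 3.2 (Best fixed allocations).**

(i) *For the complete ranking, let $g_i=\sqrt{h_{i-1}h_i}$ and $Z=\sum_{i=1}^n1/g_i$. Then $R^{\rm lin}=1/(\kappa Z^2)$, attained only by $x_i^\circ=1/(Zg_i)$. This value is at most $K_\infty$, is at least $0.96K_\infty$ if $n\ge\kappa$, and tends to $K_\infty$ as $n\to\infty$.*

(ii) *If $n\ge\kappa$, every $k$-tier structure has $R^{\rm lin}(\mathbf m)\ge(1-\frac{\kappa}{2n})K_k$. For fixed $k$ and $\kappa$, the geometric tiers have $R^{\rm lin}(\mathbf m)\to K_k$ as $n\to\infty$.*

*Proof.* Regarding (i), let $S_m=\{1,\dots,m\}$ for $0\le m\le n$. Since $(\kappa-1)/g_i^2=1/h_{i-1}-1/h_i$,
$$
V_{x^\circ}(S_m)=\frac1{(\kappa-1)Z^2}\Big(\frac1n-\frac1{h_m}+\frac\kappa{h_m}-\frac\kappa{\kappa n}\Big)=\frac1{Z^2h_m}.
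$$
Lemma 3.1 gives $R(x^\circ)=1/(\kappa Z^2)$, and every $S_m$ attains the maximum there.

The vector $g/n$ is nondecreasing with entries in $[1,\kappa]$. It is therefore a convex combination, with coefficients $c_m$, of the vectors equal to $1$ on $S_m$ and $\kappa$ elsewhere. Since $x^\circ$ is the unique minimizer of $\mathcal E_{g/n}$, every $x\ne x^\circ$ satisfies
$$
\sum_mc_mV_x(S_m)>\sum_mc_mV_{x^\circ}(S_m).
$$
Thus $V_x(S_m)>V_{x^\circ}(S_m)$ for some $m$, and $R(x)>R(x^\circ)$.

Put $\delta_i=\ln(h_i/h_{i-1})$. Then
$$
(\kappa-1)Z=\sum_i2\sinh(\delta_i/2),\qquad \sum_i\delta_i=\ln\kappa,\qquad \delta_i\le\ln(1+\kappa/n).
$$
The function $2\sinh(\delta/2)/\delta$ increases from its limit $1$ at $0$. Its inverse square at $\delta=\ln2$ is $2\ln^22>0.96$. The remaining claims of (i) follow.

Regarding (ii), fix $x$ and set
$$
V_j=V_x(S_{m_j}),\qquad \bar V_j=\frac{V_{j-1}+V_j}2,\qquad \bar H_j=\frac{H_{j-1}+H_j}2,\qquad
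\Theta=\sum_{j=1}^k\frac{H_j-H_{j-1}}{\bar H_j}.
$$
Note that $V_0=\kappa V_k$ and $V_{j-1}-V_j=(\kappa-1)\sum_{i\in T_j}x_i^2$. Concavity of $\tanh$ on $[0,\infty)$ gives
$$
\Theta=\sum_j2\tanh\Big(\frac12\ln\frac{H_j}{H_{j-1}}\Big)\le2k\tanh\frac{\ln\kappa}{2k}. \tag{3.1}
$$

Let $S$ consist of the tiers before $T_j$ and the $\lfloor|T_j|/2\rfloor$ members of $T_j$ with the least social power. Then $V_x(S)\ge\bar V_j$ and $h_{|S|}\ge\bar H_j-\kappa/2\ge(1-\frac\kappa{2n})\bar H_j$. Hence $\bar V_j\bar H_j\le\kappa R'$, where $R'=R(x)/(1-\frac\kappa{2n})$. Because $H_0V_0=H_kV_k$, summation by parts yields
$$
\sum_j\bar H_j(V_{j-1}-V_j)=\sum_j\bar V_j(H_j-H_{j-1})\le\kappa R'\Theta .
$$
By the Cauchy–Schwarz inequality,
$$
1=\Big(\sum_ix_i\Big)^2\le\Big(\sum_j\bar H_j\sum_{i\in T_j}x_i^2\Big)\Big(\sum_j\frac{|T_j|}{\bar H_j}\Big)\le\frac{\kappa R'\Theta^2}{(\kappa-1)^2}.
$$
Together with (3.1), this proves the lower bound.

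For the limit, take the geometric tiers and set $x_i=(\kappa-1)/(\Theta\bar H_j)$ on $T_j$. This vector lies in $\Delta_n$. With $A=(\kappa-1)^2/\Theta^2$, the $V_j$ are determined by
$$
V_{j-1}-V_j=A(H_j-H_{j-1})/\bar H_j^2,\qquad V_0=\kappa V_k.
$$
Lemma 3.1 gives
$$
\kappa R(x)\le\max_j\max_{0\le p\le1}\big((1-p)V_{j-1}+pV_j\big)\big((1-p)H_{j-1}+pH_j\big).
$$
The right side is a continuous function of the ratios $H_j/n$. By (2.2), its limit is its value at $H_j=n\rho^j$, where $\rho=\kappa^{1/k}$. At that point (3.1) is an equality and $V_j=4A\rho/((1+\rho)^2H_j)$. The product then equals
$$
\frac{4A\rho}{(1+\rho)^2}\Big(1+p(1-p)\frac{(\rho-1)^2}{\rho}\Big)\le A=\kappa K_k. \qquad\square
$$

The Kantorovich constant $K_1$ is the squared ratio of the arithmetic mean of $1$ and $\kappa$ to their geometric mean. Theorem 3.2 says that a complete ranking replaces the arithmetic mean by the logarithmic mean. For $\kappa=100$, the values $K_1,K_2,K_3,K_\infty$ are about $25.5$, $9.15$, $6.53$ and $4.62$. For large crowds and large $\kappa$, the total gain is only of order $\ln^2\kappa$.

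## 4. The role of ordering in arbitrary influence processes

### 4.1. The ambiguity index of a tier structure

We assume $k\ge2$. A single tier is covered by appending an empty one.

**Definition 4.1 (Ambiguity index).** The *ambiguity index* of $\mathbf m$ is
$$
\Lambda=\Lambda(\mathbf m)=\max_{1\le j<l\le k}\ \min\Big\{\frac{H_l}{H_{j-1}},\ \frac{\kappa H_j}{H_{l-1}}\Big\}.
$$

The pair $(j,l)$ compares two explanations of the same data. In one, accuracy drops somewhere inside $T_j$, and in the other it drops inside $T_l$.

Extend the sequence $H_j$ to all $j\in\mathbb Z$ by $H_{j+k}=\kappa H_j$. For $k\ge1$, put
$$
\alpha_k=\frac{r+1}{2r+1},\qquad r=\Big\lfloor\frac{k-1}2\Big\rfloor .
$$

**Lemma 4.2 (Properties of the ambiguity index).**

(i) *For all integers $j<l<j+k$, either $H_l\le\Lambda H_{j-1}$ or $H_{j+k}\le\Lambda H_{l-1}$. Moreover, $H_{j+1}\le\Lambda H_{j-1}$ for all $j$.*

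(ii) *$\sqrt\kappa<\kappa^{\alpha_k}\le\Lambda\le\kappa$.*

(iii) *If $k\ge3$ is odd and $n\ge\kappa$, the geometric tiers have $\Lambda\le2\kappa^{\alpha_k}$.*

The proof is in Appendix B. Our lower bounds rest on the next lemma, proved in Appendix C. It says that a guarantee for all unbiased inputs extends to certain biased inputs.

**Lemma 4.3 (Concealed bias).** *Fix $\mu$ and $\sigma^2$, and suppose that $\|F(y)-\mu\|^2\le B$ for all $y\sim(\mu,\sigma^2)$. Let $z$ have independent components, and let $D\subseteq\{1,\dots,n\}$. Suppose that $z_i=\mu+d_i$ is constant for $i\in D$, and that $z_i$ has mean $\mu$ and variance at most $\sigma_i^2$ for $i\notin D$. Then*
$$
\|F(z)-\mu\|^2\le B\exp\Big(\sum_{i\in D}d_i^2/\sigma_i^2\Big).
$$

### 4.2. Select crowds and max–min processes

The intervals $(\kappa^ch_{i-1},\kappa^ch_i]$, with $c\in\mathbb Z$ and $1\le i\le n$, partition $(0,\infty)$. We call each of them a *cell* of individual $i$, and set $\iota(u)=i$ on it. Define
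$$
Y(h)=\frac1h\int_0^hy_{\iota(u)}\,du,\qquad h>0.
$$
Then $Y(\kappa h)=Y(h)$. The cells of each individual inside $(0,n]$ have total length $1$, so
$$
Y(h_m)=\frac1{h_m}\Big(\kappa\sum_{i\le m}y_i+\sum_{i>m}y_i\Big). \tag{4.1}
$$
This is a select-crowd average in which the top $m$ individuals count $\kappa$ times. Both $m=0$ and $m=n$ give the plain average, so these averages form a closed loop.

Call a family $\mathcal Q$ of nonempty compact subsets of $(0,\infty)$ *linked* if, for all $Q,Q'\in\mathcal Q$, the set $Q$ meets $\kappa^cQ'$ for some $c\in\mathbb Z$. Its *max–min process* is
$$
F_{\mathcal Q}(y)=\sup_{Q\in\mathcal Q}\ \min_{h\in Q}Y(h).
$$
The function $Y$ takes a common value on any two members of a linked family, so $\min_{Q'}Y\le\max_QY$. It follows that $\min_QY\le F_{\mathcal Q}\le\max_QY$, and hence
$$
|F_{\mathcal Q}(y)-\mu|\le\max_{h\in Q}|Y(h)-\mu|\qquad\text{for every }Q\in\mathcal Q. \tag{4.2}
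$$
The process is therefore accurate as soon as one member of $\mathcal Q$ consists of accurate averages. The next lemma, proved in Appendix D, supplies such a member.

**Lemma 4.4 (Accurate windows of select crowds).** *Let $y\sim(\mu,\sigma^2)$ with $\sigma_1^2\le\dots\le\sigma_n^2\le\kappa\sigma_1^2$.*

(i) *There is $t>0$, depending only on $\sigma^2$ and $\kappa$, such that for all $\lambda\in[\sqrt\kappa,\kappa]$,*
$$
\mathbb E\Big[\max_{t/\lambda\le h\le t}(Y(h)-\mu)^2\Big]\le90\lambda\,\mathcal E^*_{\sigma^2}.
$$

(ii) *For all $\eta\in[1,\kappa]$,*
$$
\mathbb E\Big[\max_{\kappa n/\eta\le h\le\kappa n}(Y(h)-\mu)^2\Big]\le25\eta\,\mathcal E^0_{\sigma^2}.
$$

### 4.3. The effects of tiers

**Theorem 4.5 (The ambiguity index determines the least inefficiency).** *For every tier structure $\mathbf m$ with $k\ge2$:*

(i) *some max–min process has inefficiency at most $90\Lambda(\mathbf m)$;*

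(ii) *if $n\ge\kappa$, every influence process has inefficiency at least $\Lambda(\mathbf m)/90$.*

*Proof.* Regarding (i), for $j\in\mathbb Z$ let
$$
Q_j=\{H_i\mid i<j,\ H_j\le\Lambda H_i\}.
$$
These sets are finite, and $Q_{j+k}=\kappa Q_j$. By Lemma 4.2(i), $H_{j-1}\in Q_j$. For $j<l<j+k$, the same lemma gives $H_{j-1}\in Q_j\cap Q_l$ or $H_{l-1}\in Q_l\cap Q_{j+k}$. So the family $\mathcal Q=\{Q_j\}$ is linked.

Let $\sigma^2$ be admissible. By (4.1), relabelling individuals within tiers does not change $F_{\mathcal Q}$, so we may assume that the variances are nondecreasing. Take $t$ from Lemma 4.4(i), and choose $j\in\mathbb Z$ with $H_{j-1}\le t<H_j$. Then $Q_j\subseteq[t/\Lambda,t]$. Since $\sqrt\kappa\le\Lambda\le\kappa$, the claim follows from (4.2) and Lemma 4.4(i).

Regarding (ii), let $R=R(F)<\infty$. Choose $j<l$ attaining the maximum in Definition 4.1, and put $b=\sqrt\Lambda/2$. Let $z$ have independent components with

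- $z_i=0$ in the tiers before $T_j$ and in the tiers after $T_l$;
- $z_i$ uniform on $\{0,2b\}$ in $T_j$;
- $z_i=b$ in the tiers strictly between $T_j$ and $T_l$;
- $z_i$ uniform on $\{-b,b\}$ in $T_l$.

We show that $F(z)$ must be close to both $0$ and $b$.

*First explanation: $\mu=0$.* Condition on the components in $T_j$. Let $S$ consist of the tiers before $T_j$ and the members of $T_j$ with $z_i=0$. Use the profile equal to $H_j/\kappa$ on $S$ and $H_j$ elsewhere, and let $D$ be the complement of $T_l$.

The components in $T_l$ have mean $0$ and variance $b^2\le\kappa\le n\le H_j$. The nonzero deviations $d_i$ occur only in $T_j,\dots,T_{l-1}$ and outside $S$, and they are at most $2b$. Since $\kappa m_{l-1}\le H_{l-1}$,
$$
\sum_{i\in D}\frac{d_i^2}{\sigma_i^2}\le\frac{4b^2m_{l-1}}{H_j}\le\frac{\Lambda H_{l-1}}{\kappa H_j}\le1 .
$$
By Lemma 4.3 and (2.1), the conditional expectation of $F(z)^2$ is at most $eRH_j/h_{|S|}$.

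Write $N=|T_j|$, $X=|S\cap T_j|$ and $c=H_{j-1}/(\kappa-1)\ge1$. The variable $X$ is binomial with parameters $N$ and $1/2$, so
$$
\mathbb E\Big[\frac{H_j}{h_{|S|}}\Big]=\mathbb E\Big[\frac{c+N}{c+X}\Big]\le\mathbb E\Big[\frac{1+N}{1+X}\Big]=2-2^{-N}. \tag{4.3}
$$
Thus $\|F(z)\|^2\le2eR$.

*Second explanation: $\mu=b$.* Condition on the components in $T_l$. Let $S$ consist of the tiers before $T_l$ and the members of $T_l$ with $z_i=b$. Use the profile equal to $H_l/\kappa$ on $S$ and $H_l$ elsewhere, and let $D$ be the complement of $T_j$.

The components in $T_j$ have mean $b$ and variance $b^2\le H_l/H_{j-1}\le H_l/\kappa$. Within $S\cap D$, only the first $m_{j-1}$ individuals deviate, each by $-b$. Outside $S$, all deviations are at most $2b$ in absolute value. Hence
$$
\sum_{i\in D}\frac{d_i^2}{\sigma_i^2}\le\frac{b^2\big(\kappa m_{j-1}+4(n-m_{j-1})\big)}{H_l}\le\frac{\Lambda H_{j-1}}{H_l}\le1 .
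$$
Lemma 4.3, followed by (4.3) with $l$ in place of $j$, gives $\|F(z)-b\|^2\le2eR$.

The triangle inequality now yields $b\le2\sqrt{2eR}$. Therefore $R\ge\Lambda/(32e)\ge\Lambda/90$. $\square$

**Corollary 4.6 (The staircase of exponents).** *For all $k\ge1$ and $n\ge\kappa$,*
$$
\frac{\kappa^{\alpha_k}}{90}\le\min_{\mathbf m\text{ with }k\text{ tiers}}R^*(\mathbf m)\le180\,\kappa^{\alpha_k}.
$$

*Proof.* The lower bound follows from Theorem 4.5(ii) and Lemma 4.2(ii). For the upper bound, apply Theorem 4.5(i), using Lemma 4.2(ii) if $k\le2$ and Lemma 4.2(iii) if $k\ge3$ is odd. For even $k\ge4$, append an empty tier to the structure for $k-1$. This does not change the admissible profiles. $\square$

The proof shows why two tiers are not enough. Suppose that the first tier reports $0$ or $2b$ and the second reports $\pm b$. The truth may be $0$, with the real experts forming half of the first tier. It may also be $b$, with half of the second tier as good as the first. The estimates cannot separate these cases.

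With three tiers and $H_j=n\kappa^{j/3}$, we have $\Lambda=\kappa^{2/3}$ and $Q_j=\{H_{j-2},H_{j-1}\}$. The max–min process is then the median of three numbers: the plain average, and the averages (4.1) that favour roughly the top $n\kappa^{-2/3}$ and the top $n\kappa^{-1/3}$ individuals. For large $\kappa$ and $n\ge\kappa$, this median has smaller inefficiency than every fixed allocation, even one that uses the complete ranking.

### 4.4. The effects of a complete ranking

**Theorem 4.7 (Trade-off between improving and undermining).** *For the complete ranking, with any $n\ge2$ and $\kappa>1$:*

(i) *if $1\le\eta\le n/11$ and $U(F)\le\eta$, then $R(F)\ge\kappa/(240\eta)$;*

(ii) *if $1\le\eta\le\sqrt\kappa$, some max–min process has $U(F)\le25\eta$ and $R(F)\le90\kappa/\eta$;*

(iii) *$\frac1{16}\min\{n,\sqrt\kappa\}\le R^*\le\min\{n,90\sqrt\kappa\}$.*

*Proof.* Regarding (i), let $m=\lfloor n/(4e\eta)\rfloor$. Since $4e<11$, we have $m\ge1$, and so $m\ge n/(8e\eta)$. Put $b=\sqrt{\kappa m/n}$. Let $z_i=0$ for $i\le m$ and $z_i=b$ for $i>m$. We apply Lemma 4.3 twice with $D=\{1,\dots,n\}$.

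First take $\mu=0$, with variance $h_m/\kappa$ for $i\le m$ and $h_m$ otherwise. Then $\mathcal E^*_{\sigma^2}=1$, and the exponent in Lemma 4.3 is $(n-m)b^2/h_m\le1$. So $\|F(z)\|^2\le eR(F)$.

Next take $\mu=b$, with all variances equal to $mb^2$. Then $\mathcal E^0_{\sigma^2}=mb^2/n$, and the exponent is $1$. So $\|F(z)-b\|^2\le e\eta mb^2/n\le b^2/4$.

It follows that $eR(F)\ge b^2/4\ge\kappa/(32e\eta)$. This proves (i), because $32e^2<240$.

Regarding (ii), let $\lambda=\kappa/\eta$. Let $\mathcal Q$ consist of $[\kappa n/\eta,\kappa n]$ and all intervals $[t/\lambda,t]$ with $t>0$. Taking logarithms modulo $\ln\kappa$ turns these intervals into closed arcs of a circle of length $\ln\kappa$. The lengths of any two distinct members add up to at least $\ln\kappa$, so $\mathcal Q$ is linked. Both bounds follow from (4.2) and Lemma 4.4.

Regarding (iii), the process $F(y)=y_1$ has inefficiency at most $n$, and (ii) with $\eta=\sqrt\kappa$ gives the other upper bound. For the lower bound, suppose $R(F)\le n/11$. Then (i) applies with $\eta=R(F)$, and gives $R(F)\ge\sqrt{\kappa/240}\ge\sqrt\kappa/16$. $\square$

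The proof of (i) uses the bound on $U(F)$ only for equal variances. Plain averaging has inefficiency of order $\kappa$. In a large crowd, reducing this by some factor therefore forces a process to undermine some crowd of equally accurate individuals by a comparable factor. Part (iii) shows that, when $n\le\sqrt\kappa$, following the top-ranked individual is optimal up to a constant.

## 5. Limits of the PAP hypothesis in the French–DeGroot opinion dynamics

Consider the French–DeGroot dynamics with influence matrix $[\gamma]C+I_n-[\gamma]$. Here $\gamma\in(0,1]^n\setminus\{\mathbf 1_n\}$ lists the susceptibilities, and $C$ is row-stochastic with zero diagonal. If $C$ is irreducible with stationary distribution $c$, the social power is $x_i\propto c_i/\gamma_i$ [21, Section 5]. The network is *democratic* if $C$ is also doubly stochastic.

Suppose that $\gamma$ is nondecreasing and takes $k\ge2$ distinct values. Let $\mathbf m$ be the tier structure formed by its level sets. The population is then a *PAP population* in the sense of [21] exactly when $\gamma_i<\gamma_{i'}$ implies $\sigma_i^2<\sigma_{i'}^2$.

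A *moderator* knows $\gamma$ and $\kappa$. In each round, the moderator may choose $C$ using all estimates observed so far. At the end, the moderator reports any measurable function of the history.

**Corollary 5.1 (Moderated PAP populations).** *Let inefficiency be measured over PAP populations with susceptibilities $\gamma$ and variance ratio at most $\kappa$.*

(i) *If $n\ge\kappa$, every moderator has inefficiency at least $\Lambda(\mathbf m)/90\ge\kappa^{\alpha_k}/90$, and some moderator has inefficiency at most $90\Lambda(\mathbf m)$.*

(ii) *If $\gamma_i=\sqrt{h_{i-1}h_i}/(\kappa n)$, the consensus in any democratic network has the least inefficiency among all fixed allocations.*

*Proof.* A moderator's report is determined by $y$ and the moderator's own randomness, so it is an influence process. Conversely, a moderator can compute any max–min process from the first round. By Remark 1, statement (i) follows from Theorem 4.5 and Lemma 4.2(ii). In (ii), the social power equals $x^\circ$ from Theorem 3.2(i). $\square$

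A division into holdouts and swingers is the case $k=2$. For $n\ge\kappa$, no moderator can then improve on the worst case of plain averaging by more than a constant factor, even if every holdout is more accurate than every swinger.

**Remark 2.** A $\tau$-hierarchy [21] requires $\sum_{q\le i}\sigma^2_{\tau_q}<(i/n)^2\sum_q\sigma_q^2$ for all $i<n$. The cases $i=1$ and $i=n-1$ give $\sigma^2_{\tau_n}>(2n-1)\sigma^2_{\tau_1}$. So no hierarchy exists when $n\ge\kappa$, which is the regime of Corollary 5.1(i).

## 6. Conclusions

Under second-moment assumptions, the optimal wisdom identified in [21] cannot be approached within a constant factor from ordinal information alone. For $n\ge\kappa$ and a complete ranking, the best fixed allocation loses a factor of order $\kappa/\ln^2\kappa$ for large $\kappa$, and the best influence process loses a factor of order $\sqrt\kappa$. With tiers of the best sizes, the exponent falls through $1,\frac23,\frac35,\dots$, changing only at odd numbers of tiers.

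The constants in Section 4 are not optimized, so those results are informative mainly for large $\kappa$. The lower bounds there use rare, one-sided errors and concern a single question without a record of past performance. The lower bound for tiers also uses the unknown scale of the variances. We make no corresponding claim for Gaussian errors or for a known scale. The sharp constants, and general tier structures with $n<\kappa$, remain open.

## Appendix A. Proof of Lemma 3.1

By (2.1), the expression in the lemma is the largest value of $\mathcal E_{\sigma^2}(x)/\mathcal E^*_{\sigma^2}$ over two-level profiles. Any admissible profile can be scaled so that $\sigma_i^2=\kappa^{\zeta_i}$ with $\zeta\in[0,1]^n$. Then
$$
\mathcal E_{\sigma^2}(x)/\mathcal E^*_{\sigma^2}=\sum_{i,i'}x_i^2\kappa^{\zeta_i-\zeta_{i'}},
$$
which is convex in $\zeta$. We have $\zeta_i=\int_0^1\mathbb 1\{\zeta_i>\theta\}\,d\theta$, and each set $\{i\mid\zeta_i\le\theta\}$ is leading. Jensen's inequality shows that some two-level profile has a ratio at least as large. $\square$

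## Appendix B. Proof of Lemma 4.2

Regarding (i), the quantity $\min\{H_l/H_{j-1},H_{j+k}/H_{l-1}\}$ is unchanged by the map $(j,l)\mapsto(l,j+k)$. Iterating this map or its inverse takes any pair with $j<l<j+k$ to one with $1\le j<l\le k$. This proves the first claim.

For $l=j+1$, the first claim gives $H_{j+1}\le\Lambda H_{j-1}$ or $\kappa\le\Lambda$. In the latter case, $H_{j+1}\le H_{j-1+k}=\kappa H_{j-1}\le\Lambda H_{j-1}$ as well.

Regarding (ii), we have $\Lambda\le H_k/H_0=\kappa$ and $\frac12<\alpha_k\le1$. It remains to bound $\Lambda$ from below when $\Lambda<\kappa$. Define
$$
f(i)=\max\{l\in\mathbb Z\mid H_l\le\Lambda H_i\}.
$$
Then $f(i+k)=f(i)+k$ and $i+2\le f(i)\le i+k-1$. Apply (i) with $j=i+1$ and $l=f(i)+1$. The first alternative fails by the definition of $f$, so $H_{i+1+k}\le\Lambda H_{f(i)}$. That is,
$$
f(f(i))\ge i+k+1\qquad\text{for all }i. \tag{B.1}
$$

The map induced by $f$ on $\mathbb Z/k\mathbb Z$ has a periodic point. Thus $f^p(i)=i+\nu k$ for some integers $i$, $\nu$ and $1\le p\le k$. Each application of $f$ multiplies $H$ by at most $\Lambda$, so $\kappa^\nu\le\Lambda^p$. By (B.1),
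$$
2\nu k=f^{2p}(i)-i\ge p(k+1),
$$
and hence $2\nu>p$.

If $p$ is odd, then $p\le2r+1$ and $\nu/p\ge\frac12+\frac1{2p}\ge\frac12+\frac1{4r+2}=\alpha_k$. If $p$ is even, then $p\le2r+2$ and $\nu/p\ge\frac12+\frac1p\ge\alpha_k$. In both cases, $\Lambda\ge\kappa^{\nu/p}\ge\kappa^{\alpha_k}$.

Regarding (iii), (2.2) gives $n\kappa^{j/k}\le H_j\le2n\kappa^{j/k}$. The two ratios in Definition 4.1 are therefore at most $2\kappa^{(l-j+1)/k}$ and $2\kappa^{(k+j-l+1)/k}$. The integers $l-j+1$ and $k+j-l+1$ add up to $2r+3$, so one of them is at most $r+1$. $\square$

## Appendix C. Proof of Lemma 4.3

We construct $y\sim(\mu,\sigma^2)$ one component at a time. If $i\in D$ and $d_i\ne0$, let $y_i=\mu+d_i$ with probability $(1+d_i^2/\sigma_i^2)^{-1}$, and $y_i=\mu-\sigma_i^2/d_i$ otherwise. This variable has mean $\mu$ and variance $\sigma_i^2$.

Every other $z_i$ has mean $\mu$ and some variance $v_i\le\sigma_i^2$. With probability $1-\varepsilon$, draw $y_i$ from the law of $z_i$. Otherwise, draw it from the normal law with mean $\mu$ and variance $(\sigma_i^2-(1-\varepsilon)v_i)/\varepsilon$.

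As a measure, the law of $y$ is at least $(1-\varepsilon)^n\prod_{i\in D}(1+d_i^2/\sigma_i^2)^{-1}$ times the law of $z$. Integrate $(F-\mu)^2$, let $\varepsilon\to0$, and use $1+u\le e^u$. $\square$

## Appendix D. Proof of Lemma 4.4

We may assume $\mu=0$, and we drop the subscript from $\mathcal E^*$ and $\mathcal E^0$. Define $s(u)=\kappa^c\sigma_i^2$ on the cell $(\kappa^ch_{i-1},\kappa^ch_i]$. The hypothesis on the variances makes $s$ nondecreasing, and $s(\kappa u)=\kappa s(u)$. Put $M(h)=hY(h)$.

*A maximal inequality.* Let $t$ be a cell endpoint, and let $t/\kappa\le a\le t$. Set $a_0=a$, and let $a_1<\dots<a_p$ be the cell endpoints in $(a,t]$. The interval $(t/\kappa,t]$ contains exactly one cell of each individual. So the increments $\xi_q=M(a_q)-M(a_{q-1})$ are independent and centered. A cell with exponent $c$ has length $(\kappa-1)\kappa^c$, which gives
$$
\operatorname{Var}[\xi_q]\le(\kappa-1)\int_{a_{q-1}}^{a_q}s(u)\,du.
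$$
The martingale $G_q=\sum_{i\le q}\xi_i/a_i$ therefore satisfies
$$
\|G_p\|^2\le J:=(\kappa-1)\int_a^t\frac{s(u)}{u^2}\,du .
$$
Summation by parts gives
$$
M(a_q)-M(a)=a_qG_q-\sum_{i=1}^{q-1}(a_{i+1}-a_i)G_i,
$$
so $|Y(a_q)|\le|Y(a)|+2\max_i|G_i|$. On each cell, $Y$ is an affine function of $1/h$, and hence monotone. Doob's inequality $\|\max_i|G_i|\|\le2\|G_p\|$ now yields
$$
\Big\|\max_{a\le h\le t}|Y(h)|\Big\|\le\|Y(a)\|+4\sqrt J. \tag{D.1}
$$
We also write $M(a)=\sum_iw_iy_i$, where $w_i$ is the length of the part of $(0,a]$ covered by the cells of $i$. Thus $\sum_iw_i=a$.

Regarding (i), let $\beta=\mathcal E^*\ln\kappa/(\kappa-1)$ and
$$
\psi(v)=\int_n^v\frac{du}{s(u)}-\frac{\ln v}{\beta}.
$$
Since $\int_v^{\kappa v}du/s(u)=(\kappa-1)/\mathcal E^*$ for all $v>0$, we have $\psi(\kappa v)=\psi(v)$. The function $\psi$ is continuous, and it is convex on each cell. So it attains its maximum at a cell endpoint $t$.

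For $u<t$, the inequality $\psi(u)\le\psi(t)$ and the monotonicity of $s$ give
$$
\frac{\ln(t/u)}\beta\le\int_u^t\frac{dv}{s(v)}\le\frac{t-u}{s(u)},
\qquad\text{that is,}\qquad s(u)\le\beta\,\frac{t-u}{\ln(t/u)}. \tag{D.2}
$$
Take $a=t/\lambda$ and $\ell=\ln\lambda\ge\frac12\ln\kappa$. Note that
$$
\int_0^\ell\frac{e^v-1}v\,dv=\sum_{q\ge1}\frac{\ell^q}{q\cdot q!}\le2\sum_{q\ge1}\frac{\ell^q}{(q+1)!}\le\frac{2\lambda}\ell .
$$
Using (D.2) and substituting $u=te^{-v}$, we obtain
$$
J\le\mathcal E^*\ln\kappa\int_0^\ell\frac{e^v-1}v\,dv\le4\lambda\mathcal E^*.
$$

If the last cell of $i$ that meets $(0,a]$ has exponent $c$, then $w_i\le\kappa^{c+1}$ and $\kappa^c\sigma_i^2\le s(a)$. Hence $w_i\sigma_i^2\le\kappa s(a)$. By (D.2) and $\lambda\le\kappa$,
$$
\|Y(a)\|^2\le\frac{\kappa s(a)}a\le\frac{\kappa\beta(\lambda-1)}\ell\le2\mathcal E^*\,\frac{\kappa(\lambda-1)}{\kappa-1}\le2\lambda\mathcal E^*.
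$$
Now (D.1) proves (i), since $(\sqrt2+8)^2<90$.

Regarding (ii), take $t=\kappa n$ and $a=t/\eta\ge n$. Then $w_i\le\kappa$, and $w_i$ is nonincreasing in $i$. Chebyshev's inequality for oppositely ordered sequences gives
$$
\|Y(a)\|^2\le\frac\kappa{a^2}\sum_iw_i\sigma_i^2\le\frac\kappa{an}\sum_i\sigma_i^2=\eta\mathcal E^0 .
$$
Its integral form, applied to $s(u)$ and $u^{-2}$, gives
$$
J\le\frac{\kappa-1}{at}\int_a^ts(u)\,du\le\frac{(\kappa-1)^2}{at}\sum_i\sigma_i^2\le\eta\mathcal E^0 .
$$
Now (D.1) proves (ii). $\square$
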